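\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{B^{\mathrm{in}}}
\newcommand{\Bout}{B^{\mathrm{out}}}

\begin{document}

\title{The entropic penalty for random assignment with exponential costs:\\ a three-halves rate and a one-third law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the error of the entropic penalty on the $n\times n$ assignment problem with independent standard exponential costs.
For every penalization parameter $\eta\ge n$, the expected excess cost of the penalized solution $X^\eta$ is within universal constant factors of $\min\{(n/\eta)^{3/2},\,n^{5/2}/\eta^2\}$.
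When $n\ll\eta\ll n^2$, the excess cost is $(\kappa+o(1))(n/\eta)^{3/2}$ in probability, for a universal constant $\kappa$ that we do not evaluate.
In the same range it is asymptotic to one third of the classical bound $H(X^\eta)/\eta$, so the leading bias can be computed from the penalized solution and removed.
The exponent of the eventual exponential convergence is of order $n^{-2}$.
These results answer, for exponential costs, a question raised by Weed.
\end{abstract}

\section{Introduction}
Given an $n\times n$ cost matrix $C$, the assignment problem is the linear program
\begin{equation}\tag{LP}
\OPT=\min_{X\in\mathcal B}\ \langle C,X\rangle
\end{equation}
over the polytope $\mathcal B$ of doubly stochastic matrices. Its penalized version is
\begin{equation}\tag{Pen}
\min_{X\in\mathcal B}\ \langle C,X\rangle-\eta^{-1}H(X),\qquad H(X)=\sum_{j,l}X_{jl}\log\frac1{X_{jl}}.
\end{equation}
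The solution $X^\eta$ can be found by matrix scaling, which has made the penalty a standard tool in optimal transport \cite{Cut}. Scaling slows down as $\eta$ grows, so one wants to know the size of the error
\[
g(\eta)=\langle C,X^\eta\rangle-\OPT .
\]

Suppose that the optimal assignment is unique, and let $\Delta$ be the gap to the second best. The slow and fast rates in Weed's analysis \cite{Weed} are
\begin{equation}\label{eq:weed}
g(\eta)\le\frac{H(X^\eta)}\eta\le\frac{n\log n}\eta,
\qquad\qquad
g(\eta)\le en\Delta\, e^{-\eta\Delta/n}\quad\text{if }\eta\ge\frac{n(1+\log n)}\Delta .
\end{equation}
He also built a $0$--$1$ matrix, with one long cheap cycle, on which $\eta$ must be of order at least $n$. His paper ends by asking why moderate values of $\eta$ do well on typical data, and it identifies i.i.d.\ costs as a case that is already difficult. We solve that case for the exponential distribution.

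\subsection{Prior work}
Cominetti and San Mart\'in \cite{CSM} proved exponential convergence for a fixed linear program. Weed \cite{Weed} made it explicit, and M\"uller, \c{C}ayc{\i} and Mont\'ufar \cite{MCM} improved the exponent using the edges at the optimal vertex. For quadratic transport costs and suitably regular data, the error has order $\eta^{-1}$ in the continuous setting \cite{MS} and $\eta^{-2}$ in the semi-discrete setting \cite{ANS,Del}.

For exponential costs, Aldous \cite{Ald} proved that $\E\,\OPT\to\pi^2/6$, and the exact value is $\sum_{i\le n}i^{-2}$ \cite{LW,NPS}. Aldous and Percus \cite{AP} predicted that changing a fraction $\delta$ of the optimal assignment costs order $\delta^3$. Balancing this against an entropic reward $\delta n/\eta$ suggests our exponent $3/2$, although our proofs do not use their prediction. Shkrob \cite{Shk} computed the limiting free energy of the Gibbs measure on permutations, which is a different regularization from (Pen).

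We use the shortest-path tree of an optimal dual solution. This tree and its law are not new. It is studied in \cite{CSS,ATSP}, the change of variables in Section~\ref{sec:map} is the one behind Mordant's central limit theorem \cite{Mor}, and the independent spacings of the potentials go back to \cite{NPS}. We combine it with bijections of Joyal \cite{Joy} and Foata \cite[Chapter 10]{Lot} to obtain a random map with conditionally independent values. Section~\ref{sec:sharp} borrows ideas from Aldous's line-breaking construction \cite{CRT} and from the objective method \cite{AS}.

\subsection{Our contribution}
Let the costs be independent standard exponentials. We show (Sections~\ref{sec:upper} and~\ref{sec:lower}) that for all $n\ge2$ and $\eta\ge n$,
\[
\E\, g(\eta)\asymp\min\Big\{\Big(\frac n\eta\Big)^{3/2},\ \frac{n^{5/2}}{\eta^2}\Big\}.
\]
The optimal assignment uses entries of average size about $1/n$, so $\eta/n$ is the natural parameter. For expected error $\ep<1$ it suffices to take $\eta/n$ of order $\ep^{-2/3}$, in every dimension. The a priori slow rate asks for $\ep^{-1}\log n$.

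Our main result (Section~\ref{sec:sharp}) is the exact first-order behavior. If $\eta/n\to\infty$ and $\eta/n^2\to0$, then in probability
\[
g(\eta)=(\kappa+o(1))\Big(\frac n\eta\Big)^{3/2}=(1+o(1))\,\frac{H(X^\eta)}{3\eta}.
\]
Thus the first inequality in \eqref{eq:weed} loses exactly a factor of three in this range. The last expression can be evaluated without knowing $\kappa$ or the optimum.

Finally (Section~\ref{sec:exp}), the exponential convergence has exponent of order $n^{-2}$. So the exponential time scale is $\eta/n\asymp n$, and the obstruction that Weed built by hand is also present in typical instances.

\subsection{Assumptions}
Throughout, $n\ge2$ and the entries of $C$ are independent exponentials of mean one. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless we say otherwise. Unspecified positive constants $c$ and $K$ may change from line to line.

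\subsection{Quantities of interest}
\begin{definition}
The \emph{entropic gain} is $\Gamma(\eta)=\max_{X\in\mathcal B}\{H(X)-\eta(\langle C,X\rangle-\OPT)\}$.
\end{definition}
The function $\Gamma$ is nonnegative and convex. Its unique maximizer is $X^\eta$, so
\begin{equation}\label{eq:gain}
\Gamma'(\eta)=-g(\eta),\qquad H(X^\eta)=\Gamma(\eta)+\eta g(\eta).
\end{equation}
In particular $g$ is nonincreasing.

\begin{definition}
For a length scale $h\ge1$ we write $m=n/h^2$. The \emph{natural scale} is $h=\sqrt{\eta/n}$, for which $m=n^2/\eta$.
\end{definition}

\section{The optimal dual as a random map}\label{sec:map}
For $0=a_1<\dots<a_n$, put
\[
N(u)=\#\{l:a_l<u\},\qquad S(u)=\exp\Big(-\sum_l(u-a_l)_+\Big),\qquad S_j=S(a_j).
\]
Then $-S'=NS$. Trees are directed towards the root $\rho$. We write $p(j)$ for the parent of $j$, with $p(\rho)=\rho$.

\begin{proposition}\label{prop:map}
After relabeling rows and columns and enlarging the probability space, we have
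\[
C_{jl}=U_j-a_l+r_{jl},\qquad
r_{jl}=\begin{cases}0&\text{if }l\in\{j,p(j)\},\\ (a_l-U_j)_++E_{jl}&\text{otherwise,}\end{cases}
\]
where $a$, $U$, $p$, $E$ and a map $\pi:[n]\to[n]$ are as follows.
\begin{enumerate}
\item[(i)] The spacings $a_{i+1}-a_i$ are independent exponentials of rates $i(n-i)$.
\item[(ii)] Given $a$, the pairs $(U_j,\pi(j))$ are independent, and
\[
\PP(U_j\in du,\ \pi(j)=l\mid a)=\frac{S(u)}{S_j}\,\mathbf 1\{u>\max(a_j,a_l)\}\,du .
\]
\item[(iii)] The map $p$ is the parent map of a tree $T$ on $[n]$ determined by $\pi$. The set $Z$ of cyclic points of $\pi$ is a path in $T$ ending at the root, and $p=\pi$ off $Z$.
\item[(iv)] The $n^2$ variables $E_{jl}$ are independent standard exponentials, independent of $(a,U,\pi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Name each row after its column in the optimal assignment, and let $\rho$ be the name of the last original row. Give the arc $j\to l$ length $C_{jl}-C_{jj}$. Almost surely, all cycles have positive length and shortest paths are unique. Let $a_j$ be the distance from $j$ to $\rho$, let $T$ be the shortest-path tree, and put $U_j=C_{jj}+a_j$. Then $r_{jl}=C_{jl}-U_j+a_l$ vanishes for $l\in\{j,p(j)\}$ and is positive otherwise. Conversely, any representation with this pattern of zeros certifies the optimal assignment and the shortest paths. It is therefore unique up to a common shift of $U$ and $a$. We shift so that $\min a=0$, and relabel so that $a$ increases.

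The $2n-1$ zero cells form a spanning tree of the complete bipartite graph. Hence, for each tree and labeling, the linear map from $(a,U)$ and the positive $r_{jl}$ to $C$ has determinant $\pm1$. In the density of $C$, a zero cell contributes $e^{-(U_j-a_l)_+}\mathbf 1\{U_j>a_l\}$. Any other cell contributes $e^{-(U_j-a_l)_+}$ times the density of $(a_l-U_j)_++E_{jl}$ at $r_{jl}$. This gives the law of $r$; in the zero cells we add independent dummy variables $E_{jl}$. It also shows that $(a,U,T)$ has density proportional to
\begin{equation}\label{eq:density}
\prod_jS(U_j)\,\mathbf 1\{U_j>\max(a_j,a_{p(j)})\}.
\end{equation}

Choose a uniform vertex $\xi$ and list the path from $\xi$ to $\rho$. Break the list before each entry that is smaller than all earlier ones. Close each piece into a cycle by sending its last entry to its first, and leave the other arcs unchanged. This is a bijection from pairs $(T,\xi)$ to maps $\pi$. To invert it, start each cycle at its minimum and list the cycles in decreasing order of their minima.

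If $\pi(j)\ne p(j)$, then $j$ ends a piece, so both $\pi(j)$ and $p(j)$ are at most $j$. Replacing $p$ by $\pi$ therefore leaves \eqref{eq:density} unchanged. Summing over $\pi(j)$ and integrating over $U_j$ gives $\int_{a_j}^\infty NS=S_j$. This proves (ii), and shows that $a$ has density proportional to $\prod_jS_j=\exp(-\sum_i i(n-i)(a_{i+1}-a_i))$.
\end{proof}

In these coordinates $\langle C,X\rangle-\OPT=\langle r,X\rangle$. We regard the off-diagonal part of $X$ as a circulation, in which tree arcs are free. Since $\sum_{j,l}X_{jl}(\psi_j-\psi_l)=0$ for every $\psi\in\mathbb R^n$, maximizing row by row bounds $\Gamma$ from above, with equality at the Lagrange multipliers of the column constraints:
\begin{equation}\label{eq:dual}
\Gamma(\eta)=\min_\psi J(\psi),\qquad J=\sum_jJ_j,\qquad
J_j(\psi)=\log\Big(1+\sum_{l\ne j}e^{\psi_j-\psi_l-\eta r_{jl}}\Big).
\end{equation}

\section{Upper bound}\label{sec:upper}
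Let the \emph{height} $D_j$ be the number of vertices on the longest directed path of $T$ ending at $j$. Heights strictly increase towards the root. We use one lemma about them. All lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:heights}
We have $\E\#\{j:D_j\ge t\}\lesssim n/t$ for $t\ge1$. Moreover, $\E\sum_jD_j^2\lesssim n^{3/2}$ and $\E|Z|\lesssim\sqrt n$.
\end{lemma}

Put $G_j(b)=\log(1+e^b\sum_le^{-\eta E_{jl}})$. For $\psi\ge0$,
\[
J_j(\psi)\le e^{\psi_j-\psi_{p(j)}}\mathbf 1\{j\ne\rho\}+G_j(\psi_j).
\]
By subadditivity of $\log(1+x)$, for $b\ge0$,
\begin{equation}\label{eq:row}
\E\, G_j(b)\le\frac n\eta\int_0^\infty\log(1+e^{b-t})\,dt\le\frac n\eta\Big(\frac{b^2}2+2\Big).
\end{equation}

For $s\ge1$, define a potential and weights by
\[
\varphi_j=\sum_{1\le i<D_j}2\log_+(s/i),\qquad w_j=\min\{1,D_j/s\}^{3/2}.
\]
With $d=\min(D_j,s)$, comparison with an integral gives $0\le\varphi_j\le2d\log(es/d)\le2s$, and hence $1+\varphi_j^2\lesssim s^2w_j$. Also $\varphi_{p(j)}-\varphi_j\ge2\log_+(s/D_j)$ for $j\neq\rho$. Therefore
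\begin{equation}\label{eq:phi}
e^{\varphi_j-\varphi_{p(j)}}\le w_j\quad(j\ne\rho),\qquad
\E[G_j(\varphi_j)\mid a,U,\pi]\lesssim\frac{ns^2}\eta\,w_j .
\end{equation}
Summation by parts and Lemma~\ref{lem:heights} give, for $t\le s$,
\begin{equation}\label{eq:w}
\E\sum_{j:D_j\le t}w_j\lesssim s^{-3/2}\sum_{i\le t}i^{1/2}\,\frac ni\lesssim\frac ns\sqrt{\frac ts},
\qquad \E\sum_jw_j\lesssim\frac ns .
\end{equation}

\begin{theorem}\label{thm:upper}
For standard exponential costs and $\eta\ge n\ge2$,
\[
\E\,g(\eta)\lesssim\min\{(n/\eta)^{3/2},\ n^{5/2}/\eta^2\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:gain}, $g(\eta)\le2\Gamma(\eta/2)/\eta$. So it suffices to show, for $\eta\ge n/2$, that
\begin{equation}\label{eq:M}
\E\,\Gamma(\eta)\lesssim M(\eta):=\min\{n^{3/2}\eta^{-1/2},\ n^{5/2}\eta^{-1}\}.
\end{equation}
By \eqref{eq:phi} and \eqref{eq:w}, $\E J(\varphi)\lesssim n/s+n^2s/\eta$. Taking $s=\sqrt{2\eta/n}$ gives the first bound.

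For the second, we let the potential depend on $\sigma_j=\min_lE_{jl}$, an exponential of rate $n$. Write $j\succeq x$ if $j$ is $x$ or an ancestor of $x$, and set
\[
z_x=\min_{j\succeq x}\Big\{\frac{\eta\sigma_j}{2D_j}+3\log\frac{D_j}{D_x}\Big\}\ge0 .
\]
Let $\psi_j$ be the maximum, over tree paths ending at $j$, of the sum of $z_x$ over the vertices $x\ne j$ of the path. The heights along a path are distinct, so $0\le\psi_j\le\eta\sigma_j/2+3D_j$. Each non-tree arc thus has $\psi_j-\psi_l-\eta r_{jl}\le3D_j-\eta E_{jl}/2$. By \eqref{eq:row}, the contribution of these arcs has conditional expectation $\lesssim(n/\eta)\sum_jD_j^2$ given $T$.

For tree arcs we have $\psi_{p(x)}\ge\psi_x+z_x$, and
\[
\E[e^{-z_x}\mid T]\le\sum_{j\succeq x}\frac{D_x^3}{D_j^3}\cdot\frac{2nD_j}\eta\le\frac{4n}\eta D_x^2 .
\]
Lemma~\ref{lem:heights} now gives $\E J(\psi)\lesssim n^{5/2}/\eta$.
\end{proof}

\section{Lower bound}\label{sec:lower}
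We build cheap cycles from tree paths that have many entrances and many exits. Let $n_0=\lceil n/2\rceil$ and $I=\{1,\dots,n_0\}$.

\begin{definition}
A \emph{channel} is a vertex set $B$ together with sets $\Bin\subset I$ and $\Bout\subset\{j:U_j>a_{n_0}\}$, such that for all $l\in\Bin$ and $j\in\Bout$ there is a directed tree path from $l$ to $j$ whose interior contains $B$. These paths are the \emph{routes} of the channel.
\end{definition}

\begin{lemma}\label{lem:channels}
For every $\ep\in(0,1)$ there is $c>0$ with the following property. If $h\ge1/c$ and $m=n/h^2\ge1/c$, then with probability at least $1-\ep$ one can choose at most $m/c$ channels, using only $(a,U,\pi)$ and independent randomness, so that:
\begin{enumerate}
\item[(a)] the sets $B$ are pairwise disjoint, as are the sets $\Bin$ and the sets $\Bout$, and each vertex lies on routes of at most three channels;
\item[(b)] $ch\le|B|\le h$, $|\Bin|\ge ch^2$ and $|\Bout|\ge ch$;
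\item[(c)] the sets $B$ cover at least $n/h$ vertices, including all but $\ep n/h$ of those with $D_j\ge\ep h$.
\end{enumerate}
\end{lemma}

Given these channels, let $Y_{BB'}$ be the minimum of $E_{jl}$ over $j\in\Bout$ and $l\in(B')^{\mathrm{in}}$. The $Y_{BB'}$ are independent exponentials of rate at least $c^2h^3$. In all these cells $r_{jl}\le E_{jl}$.

\begin{theorem}\label{thm:lower}
For standard exponential costs and $\eta\ge n\ge2$,
\[
\E\,g(\eta)\gtrsim\min\{(n/\eta)^{3/2},\ n^{5/2}/\eta^2\}.
\]
\end{theorem}

\begin{proof}
We first show that $\E\,\Gamma(\eta)\gtrsim M(\eta)$. Take $c$ from Lemma~\ref{lem:channels} with $\ep=1/2$.

Suppose that $\eta\le c^3n^2/4$, and apply the lemma with $h=(2/c)\sqrt{\eta/n}$. An assignment problem of any size with standard exponential costs has expected value less than $2$ \cite{LW,NPS}. So with conditional probability at least $1/2$, the matrix $Y$ has an assignment of cost at most $4/(c^2h^3)$. This assignment selects one entrance and one exit in each channel. Join them by a route, and send flow $1/6$ around the resulting closed walks. By (a), this defines $X\in\mathcal B$ with $1/2\le X_{jj}\le5/6$ for every $j$ in a set $B$. Each such row has entropy at least $1/3$. Hence, with probability at least $1/4$,
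\begin{equation}\label{eq:lowerprob}
\Gamma(\eta)\ge\frac n{3h}-\frac{2\eta}{3c^2h^3}=\frac n{6h}=\frac c{12}\,n^{3/2}\eta^{-1/2}.
\end{equation}

Suppose next that $\eta>c^3n^2/4$ and $n\ge c^{-3}$, and take $h=\sqrt{cn}$. One channel gives a cycle with at least $ch$ vertices and cost at most $Y_{BB}$. Sending flow $1/2$ around it gives $\Gamma\ge ch\log2-\eta Y_{BB}/2$. The event $\eta Y_{BB}\le ch$ has probability $\gtrsim n^2/\eta$, so $\E\,\Gamma\gtrsim n^{5/2}/\eta$.

Finitely many $n$ remain. For each, $U_\rho>a_n$ with positive probability. The root and a child then form a cycle with standard exponential cost, and the same argument gives $\E\,\Gamma\gtrsim1/\eta$.

Finally, $M(K\eta)\le M(\eta)/\sqrt K$ for $K\ge1$. For a large universal $K$, \eqref{eq:gain} and \eqref{eq:M} give
\[
K\eta\,\E\,g(\eta)\ge\E\,\Gamma(\eta)-\E\,\Gamma(K\eta)\gtrsim M(\eta).\qedhere
\]
\end{proof}

\section{The sharp rate}\label{sec:sharp}
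\begin{theorem}[One-third law]\label{thm:sharp}
There is a universal $\kappa\in(0,\infty)$ such that, for standard exponential costs, if $\eta/n\to\infty$ and $\eta/n^2\to0$, then
\[
\Big(\frac\eta n\Big)^{3/2}g(\eta)\to\kappa
\qquad\text{and}\qquad
\frac{\eta\,g(\eta)}{H(X^\eta)}\to\frac13
\]
in probability. In particular, $\langle C,X^\eta\rangle-H(X^\eta)/(3\eta)=\OPT+o_{\PP}\big((n/\eta)^{3/2}\big)$.
\end{theorem}

In this section $h=\sqrt{\eta/n}$. The hypothesis says that $h,m\to\infty$, and $\Gamma$ has scale $n/h=mh$. We first confine the dual variables to an interval of length $O(h)$. We then reduce the dual to a network of $O(m)$ paths, whose local limit does not depend on how fast $h$ and $m$ grow.

\begin{proposition}\label{prop:box}
For every $\ep>0$ there is $L\ge1$ such that, as $h,m\to\infty$, with probability at least $1-\ep-o(1)$,
\[
\min_{\psi\in[0,Lh]^n}J(\psi)\le\Gamma(\eta)+\ep n/h .
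\]
\end{proposition}

\begin{proof}
Let $\psi$ minimize $J$. Apply Lemma~\ref{lem:channels} with a small parameter $\delta$ in place of $\ep$. Among the values of $\psi$ on the union of the sets $B$, let $b_-$ be the $\lceil\delta n/h\rceil$-th smallest and $b_+$ the $\lceil\delta n/h\rceil$-th largest. At least $\delta m$ channels contain a vertex with $\psi\ge b_+$, and at least $\delta m$ contain one with $\psi\le b_-$.

For $K$ large in terms of $\delta$, with probability tending to one, any two families of at least $\delta m/2$ channels contain respective members $B,B'$ with $\eta Y_{BB'}\le Kh$. Indeed $h^4/\eta=1/m$, so the failure probability is at most $4^{m/c}\exp(-c^2K\delta^2m/4)$. We can therefore greedily match at least $\delta m/2$ channels of the first kind to distinct channels of the second kind.

Each matched pair gives a walk of cost at most $Kh/\eta$ from $\{\psi\ge b_+\}$ to $\{\psi\le b_-\}$. It follows a route out of $B$, jumps, and follows a route into $B'$. These walks use each vertex at most six times. Summing the inequality $\psi_j-\psi_l\le\eta r_{jl}+J_j(\psi)$ along them gives
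\[
\frac{\delta m}2\,(b_+-b_--Kh)\le6\Gamma .
\]
Since $\E\,\Gamma\lesssim mh$, there is $L_0=L_0(\delta)$ such that $b_+-b_-\le L_0h$ with probability at least $1-2\delta-o(1)$. Shift $\psi$ so that $b_-=0$, and call $j$ \emph{central} if $0\le\psi_j\le L_0h$. All but $3\delta n/h$ of the vertices with $D_j\ge\delta h$ are central.

Take $\varphi$ and $w$ at scale $s=\gamma h$, where $\delta<\gamma<1$. Let $\psi'_j$ be the projection of $\psi_j$ onto $[\varphi_j-2h,\ \varphi_j+(L_0+1)h]$. The values of $\psi'$ lie in an interval of length $(L_0+5)h$. Since $\psi'-\varphi$ is a monotone $1$-Lipschitz function of $\psi-\varphi$,
\[
\psi'_j-\psi'_l\le\max\{\psi_j-\psi_l,\ \varphi_j-\varphi_l\}\qquad\text{for all }j,l .
\]
If $j$ is central, then $\psi'_j=\psi_j$, and also $\psi'_j-\psi'_l\le\max\{\psi_j-\psi_l,-h\}$. Use the second bound on the tree arcs out of central vertices, and the first on all other arcs. This gives
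\[
J(\psi')\le\Gamma+ne^{-h}+\frac{3\delta n}h+\sum_{j:D_j<\delta h}w_j+\sum_jG_j(\varphi_j).
\]
By \eqref{eq:phi} and \eqref{eq:w}, the last two sums have expectation $\lesssim(\delta^{1/2}\gamma^{-3/2}+\gamma)\,n/h$. Choose $\gamma$ small, then $\delta$ small, and apply Markov's inequality.
\end{proof}

We now define the network. Fix $L,A,\ell\ge1$ and an integer $k\ge1$, and put $R=L+3$. Let $\Pi_{jl}$ be independent unit-rate Poisson processes on $(0,\infty)$, independent of $(a,U,\pi)$. We may realize $(a_l-U_j)_++E_{jl}$ as the first point of $\Pi_{jl}$ beyond $(a_l-U_j)_+$. A point $t\le Rh/\eta$ of $\Pi_{jl}$ is a \emph{shortcut} from $j$ to $l$ of cost $t$. It is \emph{valid} if $t>(a_l-U_j)_+$. Each vertex has a Poisson number of shortcuts, with mean $R/h$ and uniform heads.

A \emph{stick} starts at a vertex and follows $\pi$, marking the vertices it visits as explored. It \emph{lands}, and stops, on arriving at a previously explored vertex. It is \emph{cut} once it has explored $\lfloor\ell h\rfloor$ vertices. Generation $0$ consists of $\lceil Am\rceil$ sticks with independent uniform starts. For $i<k$, every shortcut out of a vertex explored in generation $i$ starts a stick of generation $i+1$ at its head. We run the generations in turn, each in uniformly random order.

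Let $\Sigma$ be the explored set, and $\Sigma_0$ the part explored in generation $0$. An arc is \emph{loose} if it is the $\pi$-arc out of the last vertex of a cut stick, or a shortcut out of generation $k$. All other $\pi$-arcs and shortcuts out of $\Sigma$ end in $\Sigma$. Define
\[
F(\psi)=\sum_{j\in\Sigma}\log\Big(1+\sum_{j\to l}e^{\psi_j-\psi_l-\eta t}\Big),\qquad F^*=\min_{\psi\in[0,Lh]^\Sigma}F(\psi).
\]
The inner sum runs over the $\pi$-arc, with cost $t=0$, and the valid shortcuts, omitting loose arcs.

\begin{lemma}\label{lem:explore}
Given $L$ and $\delta\in(0,1)$, there are $A,\ell,k$ such that the following hold with probability at least $1-\delta-o(1)$ as $h,m\to\infty$. The set $\Sigma_0$ has at least $2n/h$ vertices, it contains all but $\delta n/h$ of the vertices with $D_j\ge\delta h$, and at most $\delta m$ arcs are loose.
\end{lemma}

\begin{lemma}\label{lem:limit}
Fix $L,A,\ell,k$. As $h,m\to\infty$, the ratio $F^*/(mh)$ converges in probability to a constant that depends only on these four parameters.
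\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\ep>0$. Take $L$ from Proposition~\ref{prop:box}, and then $A,\ell,k$ from Lemma~\ref{lem:explore} with $\delta$ small. By \eqref{eq:row} and Lemma~\ref{lem:heights},
\begin{equation}\label{eq:spine}
\E\sum_{j\in Z}\big(1+G_j(Rh)\big)\lesssim R^2\sqrt n=o(n/h).
\end{equation}

We first bound $F^*$ by $\Gamma$. With probability $1-O(R^2/h)$, no cell has two shortcuts and no cell $(j,j)$ or $(j,\pi(j))$ has one. Given $\psi\in[0,Lh]^n$, raise its values on $Z$ to $Lh$. For $j\notin Z$, the $j$th term of $F$ is then at most the original $J_j(\psi)$. The terms with $j\in Z$ are covered by \eqref{eq:spine}. So with probability at least $1-\ep-o(1)$,
\[
F^*\le\Gamma+2\ep n/h .
\]

Conversely, let $\psi$ attain $F^*$, and take $\varphi$ and $w$ at scale $s=h$. Define $\psi'=(L+2)h$ on $Z$, $\psi'=\psi+2h$ on $\Sigma\setminus Z$, and $\psi'=\varphi$ elsewhere. Then $\psi'\ge\varphi$ everywhere, and $\psi'\ge\psi+2h$ on $\Sigma$. We bound $J(\psi')$ in three parts.
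\begin{itemize}
\item The rows in $Z$ are covered by \eqref{eq:spine}.
\item The rows outside $\Sigma\cup Z$ contribute at most $\sum_{j\notin\Sigma_0}J_j(\varphi)$. The set $\Sigma_0$ does not depend on $E$, so by \eqref{eq:phi} this sum has conditional expectation $\lesssim\sum_{j\notin\Sigma_0}w_j$. By Lemma~\ref{lem:explore} and \eqref{eq:w}, it is at most $\ep n/h$ with probability at least $1-\ep-o(1)$, if $\delta$ is small.
\item In the rows of $\Sigma\setminus Z$, the arcs that appear in $F$ contribute at most $F^*$. Each loose arc adds at most $Rh$, for a total of at most $\delta Rn/h$. All remaining arcs have $\eta r_{jl}>Rh$. Since $\eta r_{jl}$ has density at most $1/\eta$, they add at most $(n^2/\eta)e^{-h}=o(n/h)$ in expectation.
\end{itemize}
Thus $\Gamma\le F^*+2\ep n/h$ with probability at least $1-2\ep-o(1)$, if $\delta$ is small.

Lemma~\ref{lem:limit} now provides a constant $v_\ep$, independent of the sequence $(n,\eta)$, with
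\[
\limsup\ \PP\big(|h\Gamma/n-v_\ep|>3\ep\big)\le3\ep .
\]
The constants $v_\ep$ are therefore Cauchy as $\ep\to0$. Calling their limit $2\kappa$, we obtain $h\Gamma/n\to2\kappa$ in probability. By \eqref{eq:lowerprob}, $\kappa>0$.

Apply this with $t\eta$ in place of $\eta$. For each $t>0$ we get $(h/n)\Gamma(t\eta)\to2\kappa t^{-1/2}$ in probability. The left side is convex in $t$, so its derivative at $t=1$ lies between difference quotients and also converges. By \eqref{eq:gain},
\[
\frac hn\,\eta g(\eta)\to\kappa,\qquad \frac hn\,H(X^\eta)\to2\kappa+\kappa=3\kappa .
\]
Since $h\eta/n=(\eta/n)^{3/2}$, the theorem follows.
\end{proof}

\section{The exponential phase}\label{sec:exp}
Theorems~\ref{thm:upper} and~\ref{thm:lower} average over instances. For one fixed instance the error eventually decays exponentially, and we can locate the exponent.

\begin{theorem}
For standard exponential costs, the limit $\Lambda_n=\lim_{\eta\to\infty}-\eta^{-1}\log g(\eta)$ exists almost surely. The variables $n^2\Lambda_n$ are tight in $(0,\infty)$. Moreover, $\Delta=O_{\PP}(n^{-3/2})$.
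\end{theorem}

By the last statement, the fast rate in \eqref{eq:weed} has exponent $O_{\PP}(n^{-5/2})$, and it applies only once $\eta$ is at least of order $n^{5/2}\log n$.

\begin{proof}
For a simple directed cycle $O$ with $|O|\ge2$ vertices and cost $r(O)$, the best gain from a flow around $O$ is
\[
\Gamma_O=|O|\log\big(1+e^{-\eta r(O)/|O|}\big).
\]
Decompose the off-diagonal part of any $X\in\mathcal B$ into cycle flows. The entropy of row $j$ is at most the sum of the binary entropies of the flows through $j$. Hence $\max_O\Gamma_O\le\Gamma\le\sum_O\Gamma_O$. Since $(\Gamma(\eta)-\Gamma(2\eta))/\eta\le g(\eta)\le\Gamma(\eta-1)$, the limit exists and equals $\min_Or(O)/|O|$.

Let $D=\max_jD_j$. Every height up to $D$ occurs, so $D^3\le3\sum_jD_j^2$ and $D=O_{\PP}(\sqrt n)$. A cycle with $i\ge1$ non-tree arcs is determined by the starts and lengths of $i$ tree paths. There are at most $(nD)^i$ such cycles, each with at most $iD$ vertices. Given $(a,U,\pi)$, the non-tree costs are independent with densities at most one. Therefore
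\[
\PP(\Lambda_n\le\lambda\mid T)\le\sum_{i\ge1}(nD)^i\frac{(\lambda iD)^i}{i!}\le\sum_{i\ge1}(e\lambda nD^2)^i .
\]
This keeps $n^2\Lambda_n$ away from zero.

In the other direction, fix $\ep$ and apply Lemma~\ref{lem:channels} with $h=\sqrt{cn}$ and $n$ large. With probability at least $1-\ep$, there is a cycle with at least $ch$ vertices whose cost is at most an exponential of rate $c^2h^3$. This gives $\Lambda_n=O_{\PP}(n^{-2})$ and $\Delta=O_{\PP}(n^{-3/2})$.
\end{proof}

\section{Conclusions}
With exponential costs, the error falls like $(n/\eta)^{3/2}$ throughout the range $n\le\eta\le n^2$, well before the gap $\Delta$ gives any guarantee. Inside this range, the entropy of the computed solution reveals its bias to first order.

We have not evaluated $\kappa$, and we have treated only exponential costs and uniform marginals. The exponential law enters through Proposition~\ref{prop:map}. It would be interesting to know whether the factor $1/3$ persists for other distributions, and what replaces it for geometric data such as those in \cite{Cut}.

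\section{Proofs of Lemmas}\label{sec:lemmas}
We start with some facts about $\pi$. Put $P(j,l)=\PP(\pi(j)=l\mid a)$ and $q_l=4(a_{n_0}-a_l)_++8/n$. The variables $\log(S_i/S_{i+1})=i(a_{i+1}-a_i)$ are independent exponentials of rates $n-i$. So $S_2>\dots>S_n$ are distributed as the ordered values of $n-1$ independent uniforms on $[0,1]$. In particular $S_{n_0}\ge1/4$, except with probability at most $e^{-(n-1)/8}$.

Call $j$ \emph{open} if $U_j>a_{n_0}$ and $\pi(j)\in I$. From $-S'=NS$ we get $\int_b^\infty S\ge S(b)/n$ for all $b$, and $\int_b^\infty S\le S(b)/n_0$ for $b\ge a_{n_0}$. When $S_{n_0}\ge1/4$, Proposition~\ref{prop:map}(ii) therefore gives
\begin{equation}\label{eq:kernel}
\PP(j\text{ open},\ \pi(j)=l\mid a)\ge\frac1{4n}\quad(l\in I),\qquad P(j,l)\le q_l,\qquad\sum_lq_l\le14 .
\end{equation}
Each vertex is then open with probability at least $1/8$.

Call $a$ \emph{regular} if $S_{n_0}\ge1/4$ and $\sum_l(nq_l)^3\le Qn$. Minkowski's inequality and Proposition~\ref{prop:map}(i) give $\|nq_l\|_3\lesssim\log(en/l)$. So $a$ is regular with probability $1-O(1/Q)-o(1)$. In the proofs of Lemmas~\ref{lem:channels}--\ref{lem:limit} we fix a large $Q$, condition on a regular $a$, and let constants depend on $Q$. Then $\sum_lq_l^2\lesssim1/n$.

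We also use the van den Berg--Kesten--Reimer (BKR) inequality \cite{Rei}. It states that in a finite product space, the probability that two events are certified by disjoint sets of coordinates is at most the product of their probabilities.

\begin{proof}[Proof of Lemma~\ref{lem:heights}]
The event $S_{n_0}<1/4$ contributes $O(1)$ to each expectation, so we condition on $a$ with $S_{n_0}\ge1/4$.

\emph{Orbits and cycles.} For every $x$ and $t\le n$,
\begin{equation}\label{eq:orbit}
\PP\big(x,\pi(x),\dots,\pi^{t-1}(x)\text{ are distinct}\big)\lesssim e^{-ct^2/n}.
\end{equation}
Indeed, each step of such an orbit uses a fresh coordinate of $\pi$. By \eqref{eq:kernel}, its first half contains at least $t/32$ vertices of $I$, outside an event of probability $O(e^{-ct})$. Each later step then hits one of them with probability at least $t/(128n)$.

The expected number of $t$-cycles is thus $\lesssim t^{-1}e^{-ct^2/n}\sum_xq_x$. So $\alpha_i:=\E\sum_{\text{cycles}}(\text{length})^i\lesssim n^{i/2}$ for $i=1,2,3$. Distinct cycles of a map are disjoint, and prescribed disjoint cycles occur independently. Hence
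\[
\E|Z|^3\le\alpha_3+3\alpha_1\alpha_2+\alpha_1^3\lesssim n^{3/2}.
\]

\emph{Heights up to $\sqrt n$.} Let $V_t=\pi^{t-1}([n])$. These sets decrease, and $V_t$ contains every $j$ with $D_j\ge t$. Put $v_t=\E|V_t|$ and $d_t=v_t-v_{t+1}$.

Let $V_t^j$ be the set of endpoints of $\pi$-walks with $t$ vertices that avoid the arc out of $j$. It is independent of $\pi(j)$. Also $|V_{t+1}\setminus V^j_{t+1}|\le t$, and every $j\in V_t\setminus Z$ lies in $V_t^j$. If $j\in V_t^j$ and $\pi(j)\in V_{t+1}^j$, then $j$ shares its image with another member of $V_t$. At most $2(|V_t|-|V_{t+1}|)$ members of $V_t$ do so. By \eqref{eq:kernel} and Jensen's inequality,
\[
d_t\ge\frac1{8n}\E\big[|V_t\setminus Z|\,(|V_{t+1}\cap I|-t)_+\big]
\ge\frac1{8n}\big(\E|V_{t+1}\cap I|-t-\E|Z|\big)_+^2 .
\]
Counting the $j$ with $j\in V_t^j$ and $\pi(j)\in I$ gives $\E|V_{t+1}\cap I|\ge(v_t-\E|Z|)/8-d_t$.

Suppose that $t\le\sqrt n$ and $v_t\ge K\sqrt n$, with $K$ large. Then either $d_t\ge v_t/32$ or $d_t\ge(v_t/16)^2/(8n)$. In both cases $d_t\gtrsim v_t^2/n$, so $1/v_{t+1}-1/v_t\gtrsim1/n$. Since $v_t$ is nonincreasing, it follows that
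\begin{equation}\label{eq:image}
\E|V_t|\lesssim n/t\qquad(t\le\sqrt n).
\end{equation}

\emph{Larger heights.} Let $t_0=\lfloor\sqrt n\rfloor$ and $t\ge2t_0$. A vertex $x\notin Z$ with $D_x\ge t$ ends a self-avoiding $\pi$-path with $t$ vertices. The $t_0$th vertex $y$ of this path determines $x$. The two parts of the path certify, on disjoint coordinates, that $y\in V_{t_0}$ and that the orbit of $y$ is self-avoiding for $t-t_0$ steps. By BKR, \eqref{eq:orbit} and \eqref{eq:image}, the expected number of such $x$ is $\lesssim\sqrt n\,e^{-ct^2/n}$. Summing over $t$ gives $\E\sum_{j\notin Z}D_j^2\lesssim n^{3/2}$.

Let $D'$ be the largest height off $Z$. Then $D'^3\le3\sum_{j\notin Z}D_j^2$, and
\[
\sum_{j\in Z}D_j^2\le|Z|(|Z|+D')^2\lesssim|Z|^3+D'^3 .
\]
So $\E\sum_jD_j^2\lesssim n^{3/2}$. For $t>\sqrt n$, Markov's inequality then gives $\E\#\{j:D_j\ge t\}\lesssim n^{3/2}/t^2\le n/t$.
\end{proof}

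We prove Lemma~\ref{lem:explore} next, since Lemma~\ref{lem:channels} uses it.

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
\emph{Size of $\Sigma_0$.} Imagine launching sticks of generation $0$ indefinitely, and list the vertices at which they arrive, including starts and landings. Given the earlier arrivals, each arrival equals $l$ with probability at most $q_l$, and at least $1/(4n)$ if $l\in I$. Any two arrivals thus coincide with probability $\lesssim1/n$.

Among the first $\tau=\lfloor A^{1/4}n/h\rfloor$ arrivals, the expected number of landings is $\lesssim\tau^2/n\le\sqrt A\,m$. At most $2A^{1/4}m$ sticks are cut in this time. So with probability $1-O(A^{-1/2})$, fewer than $Am$ sticks have ended. At least $\tau/16$ of the arrivals lie in $I$ with probability tending to one, and $Am=o(\tau)$. Hence the event
\[
\mathcal K=\big\{|\Sigma_0\cap I|\ge A^{1/4}n/(20h)\big\}
\]
has probability $1-O(A^{-1/2})-o(1)$. For large $A$ it implies $|\Sigma_0|\ge2n/h$.

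\emph{Later generations.} On $\mathcal K$, each step of a later stick lands with conditional probability $\gtrsim A^{1/4}/h$. Its expected number of shortcuts is therefore $\lesssim RA^{-1/4}$, which is at most $1/2$ for large $A$. So on $\mathcal K$ the expected number of shortcuts out of generation $i$ is at most $2^{-i}R\ell\lceil Am\rceil$. The expected total number of sticks on $\mathcal K$ is $O(R\ell Am)$.

\emph{Cut sticks.} Given the past, a stick is cut with fewer than $\ell h/20$ of its vertices in $I$ with probability $o(1)$. Once $m/\ell$ sticks have been cut with at least that many, $n/(20h)$ vertices of $I$ have been explored. Each later stick is then cut with probability at most $e^{-c\ell}$. So on $\mathcal K$ the expected number of cut sticks is at most
\[
m/\ell+O(R\ell Am\,e^{-c\ell})+o(m).
\]
Taking $\ell$ large, and then $k$ large, makes the expected number of loose arcs on $\mathcal K$ an arbitrarily small multiple of $m$.

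\emph{Coverage.} Put $t=\lfloor\delta h/2\rfloor$. A vertex $x\notin\Sigma_0\cup Z$ with $D_x\ge\delta h$ ends a self-avoiding $\pi$-path with $2t$ vertices. If the path meets $\Sigma_0$, it leaves $\Sigma_0$ at the end of a cut stick. This accounts for at most $2t$ vertices $x$ per cut stick.

Otherwise, let $y$ be the $t$th vertex of the path. Then $y\in V_t$, and $y,\dots,\pi^t(y)$ are distinct and lie outside $\Sigma_0$. Given the ordered starts of generation $0$, these two events have disjoint certificates. The first uses the vertices of the path before $y$, and the second uses the rest of the path and $\Sigma_0$. By \eqref{eq:kernel}, the second event has probability at most $\PP(\mathcal K^c)+e^{-c\delta A^{1/4}}$. By BKR and \eqref{eq:image}, the expected number of such $x$ is
\[
\lesssim\frac n{\delta h}\big(A^{-1/2}+e^{-c\delta A^{1/4}}+o(1)\big).
\]
Also $\E|Z|=o(n/h)$. Choose $A$, $\ell$ and $k$ in this order, and apply Markov's inequality.
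\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:channels}]
It suffices to find constants, depending only on $\ep$, that work as $h,m\to\infty$. Run generation $0$ with the parameters that Lemma~\ref{lem:explore} gives for $L=1$ and $\delta=\ep/2$. This generation uses only $\pi$ and the random starts.

Divide each stick into consecutive blocks of $b=\lfloor\beta h\rfloor$ vertices, discarding the remainder. The \emph{basin} of a block is the set of $l\in I$ whose orbit first meets $\Sigma_0$ in that block. Keep a block $B$ if it has a predecessor $B^-$ and a successor $B^+$ on its stick, and if
\begin{itemize}
\item $B^+$ avoids $Z$;
\item $B^-$ and $B^+$ each have at least $b/16$ open vertices;
\item the basin of $B^-$ has at least $ch^2$ elements.
\end{itemize}
Let $\Bin$ be that basin, and let $\Bout$ be the set of open vertices of $B^+$. The routes avoid $Z$, so they are tree paths. A vertex outside $\Sigma_0$ lies on routes of at most one channel, and a vertex of $\Sigma_0$ on routes of at most three. Thus (a), (b) and the bound on the number of channels hold when $c$ is small.

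For (c), it remains to show that the expected number of discarded vertices of $\Sigma_0$ can be made an arbitrarily small multiple of $n/h$. The ends of the sticks and the first condition discard at most $5b\lceil Am\rceil+|Z|$ vertices, which is acceptable for small $\beta$. A block with a given index exists and has fewer than $b/16$ open vertices with probability $o(1)$. Since $|\Sigma_0|\le\ell h\lceil Am\rceil$, it suffices to make the third condition unlikely to fail when the second holds.

Continue the exploration with uncut sticks whose starts are uniform in $I$, and consider their first $\tau=\lceil A'n/h\rceil$ arrivals. The block $B^-$ has at least $b/16-1$ vertices in $I$. So one of these arrivals lies in $B^-$, except with probability at most $e^{-\beta A'/100}$. The start of that stick is then in the basin of $B^-$.

The expected number of sticks started during these arrivals is $\lesssim1+\tau(\tau+\ell h\lceil Am\rceil)/n=O(m)$. So it exceeds $A''m$ with small probability when $A''$ is large. The new starts are independent of $\pi$ and of generation $0$. The probability that the basin has fewer than $ch^2$ elements and contains one of the first $A''m$ starts is therefore at most $2cA''$. Choose $A'$, $A''$ and $c$ in this order.
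\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Constants here may also depend on $L,A,\ell,k$. Since the $S_j$ are uniform order statistics, we may assume that $\max_j|S_j-(1-j/n)|\to0$.

The matrix $S_jP(j,l)$ is symmetric, so $P$ has stationary law $\mu_l=S_l/\sum_jS_j$. Hence $n\sum_l\mu_l^2\to4/3$. For $j$ drawn from $\mu$ we have $\PP(N(U_j)\ge i)=\sum_jS_{\max(i,j)}/\sum_jS_j$. So $N(U_j)/n$ converges in law to the density $2y$ on $[0,1]$. By \eqref{eq:kernel}, $P$ contracts total variation by a factor $7/8$ and is bounded by $q$. Therefore
\begin{equation}\label{eq:mix}
|P^s(x,l)-\mu_l|\lesssim(7/8)^sq_l\qquad(s\ge1).
\end{equation}

\emph{Step 1: independent trial paths.}
A \emph{trial path} is a $P$-chain $(x_s)$ with $\lfloor\ell h\rfloor$ positions and a uniform start. At each position, a value $U$ is drawn together with the next step, as in Proposition~\ref{prop:map}(ii). Each position also carries an independent Poisson number of shortcuts, with mean $R/h$ and uniform costs.

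Begin with $\lceil Am\rceil$ trial paths of generation $0$. Attach a child path to every shortcut of a path of generation less than $k$, and give each path an independent uniform label in $[0,1]$. The genealogy is a forest of i.i.d.\ finite trees. Given the genealogy, the paths are i.i.d.

Process the paths in order of generation and then of label. Use a path if it has generation $0$ or if its parent shortcut sits at a used position. Use its positions up to, but not including, the first whose vertex has already been explored. The data of each vertex are then read at most once, from fresh randomness. So this procedure has the law of the exploration.

\emph{Step 2: local convergence.}
Form a graph on the trial paths. Join parents to children, and add an edge for each \emph{coincidence}, meaning two positions on different paths that carry the same vertex. Mark each path with its generation, its label and $x_0/n$. Mark each coincidence with its two positions divided by $h$. Mark each shortcut with its position divided by $h$, its cost times $\eta/h$, and $N(U)/n$. We claim that the empirical law of the marked neighborhoods of any fixed radius converges in probability to a deterministic limit.

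Every position has conditional law at most $q$, and $\sum_lq_l^3\le Q/n^2$. This gives three estimates. The degrees have bounded second moments. The expected number of triples of positions carrying one vertex is $O((mh)^3/n^2)=o(m)$. Finally, the expected number of cycles of a fixed length whose coincidences use distinct positions is $O(1)$, since each coincidence costs a factor $O(h^2/n)=O(1/m)$.

By \eqref{eq:mix}, the sums $h^{-1}\sum_{s<uh}n\mu_{x_s}$ have mean $4u/3+o(1)$ and variance $O(1/h)$. The same variance bound holds for bounded functions of $N(U)/n$. Let $\omega\to\infty$ slowly enough. Then, with probability $1-o(1)$, a path is \emph{typical} in the following sense:
\begin{itemize}
\item it is self-avoiding, and $\sum_sq_{x_s}\le\omega h/n$;
\item the sums above are within $1/\omega$ of $4u/3$, uniformly in $u\le\ell$;
\item the empirical law of $(s/h,N(U)/n)$ is within L\'evy--Prokhorov distance $1/\omega$ of the product of the uniform law on $[0,\ell]$ and the density $2y$.
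\end{itemize}
By Cauchy--Schwarz and the degree bound, any set of $o(m)$ paths has $o_{\PP}(m)$ neighbors. So a fixed-radius neighborhood of a uniform path is, with probability tending to one, a tree of typical paths.

Expose this neighborhood breadth first. Let $y$ be a vertex of the path being processed. By \eqref{eq:mix}, an unexposed path starts at $z$ and visits $y$ at position $s\ge1$ with probability
\[
n^{-1}\big(\mu_y+O((7/8)^sq_y)\big).
\]
Summed over $z$, $y$ and $s$, the error terms and the visits at $s=0$ contribute $O(\omega h/n)=o(1/m)$. The probability that the unexposed path meets the exposed ones twice is $O(\omega^2/m^2)=o(1/m)$. In particular, conditioning on its missing the paths already processed has negligible effect.

The unexposed paths are independent, and their number divided by $m$ converges. By Poisson approximation, the coincidences along the current path therefore converge to a homogeneous Poisson process. Each leads to a uniform path of the genealogical forest, at a uniform position and with a uniform start. The positions of the shortcuts are independent of the paths, so by typicality their marks $N(U)/n$ become independent with density $2y$.

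This describes a limiting marked tree whose law depends only on $L,A,\ell,k$. The same argument from two uniform paths gives two independent copies. The claim follows by Chebyshev's inequality.

\emph{Step 3: recovering the network.}
A shortcut with head $l$ is valid exactly when $l\le N(U)$, unless $U<a_l\le U+Rh/\eta$. Since $U$ has density at most $n$, this exception has probability at most $R/h$. So the marks determine validity, apart from $o_{\PP}(m)$ shortcuts.

The used part of a path depends only on neighbors that were processed earlier. It is thus determined by the paths reachable along chains that decrease in the processing order, as in the analysis of random greedy algorithms \cite{NO}. In the limiting tree, the expected number of decreasing chains of length $i$ from the root is at most $K^i/\lfloor i/(k+1)\rfloor!$, which tends to zero. So the used parts are almost surely determined by a finite neighborhood. They depend continuously on the marks almost surely, because the limit has no ties. Hence the explored network also converges locally in probability.

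\emph{Step 4: the optimal value.}
Call a vertex of $\Sigma$ a \emph{node} if it starts a stick, ends a cut stick, receives a landing, is the tail of a shortcut, or follows such a tail on its stick. Write the potential at each node as $h$ times a variable in $[0,L]$, and minimize $F/h$ over the other vertices. By convexity, a run of $\lambda h$ arcs between nodes with variables $x$ and $y$ contributes
\[
\lambda\log\big(1+e^{(x-y)/\lambda}\big).
\]
Up to $O(1/h)$, the tail of a shortcut with rescaled cost $t$ contributes
\[
\max\{0,\ x-y,\ x-z-t\},
\]
where $y$ and $z$ belong to its $\pi$-successor and to the head of the shortcut. The last entry is omitted if the shortcut is invalid or loose.

The limit has no ties. So after deleting $o_{\PP}(m)$ terms, at total cost $o_{\PP}(m)$, these are the only kinds of term, and each variable occurs in at most three of them. The terms are uniformly bounded, convex and Lipschitz, and they depend continuously on $\lambda$ and $t$.

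Mollify each term to uniform accuracy $\ep$. The gradient of the resulting objective has a Lipschitz constant independent of $n$, and the feasible box has squared diameter $O(m)$ with probability tending to one. So a number of projected gradient steps from the origin, independent of $n$, comes within $O(\ep m)$ of $F^*/h$. After these steps, the value of each term is a bounded continuous function of a fixed-radius neighborhood in the network. The number of terms per path has bounded second moment, so by Step 3 the total divided by $m$ converges in probability to a constant. Letting $\ep\to0$ proves the lemma.
\end{proof}

\end{document}
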